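# Reasoning about Knowledge of Strategies: Epistemic Strategy Logic with Fixpoints

Claude

*Autonomous unpublished manuscript*

## Abstract

We study a fixpoint version of Epistemic Strategy Logic in which the fixpoint variables range over sets of strategy profiles. It expresses common knowledge, point-rationalizability and the convergence of strategy revision. Models are finite, strategies are deterministic with perfect information and perfect recall, and temporal operators occur only inside LTL goals.

Each modality holds the strategies of some coalition fixed, and we determine exactly which families of coalitions have a decidable model checking problem. On rectangular models, which include turn-based models and models with public actions, they are the tree-like families. On arbitrary models they are the chains. For pairwise disjoint coalitions on rectangular models, for instance when every agent knows only her own strategy, the problem is in 2EXPTIME regardless of the alternation of modalities and fixpoints. The decidability proof shows that monadic second-order logic on the infinite tree is effectively closed under monotone fixpoints over sets of branches.

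## 1 Introduction

Strategy Logic (SL) [11, 18] treats strategies as objects of quantification. Belardinelli [3] introduced Epistemic Strategy Logic (ESL) in order to describe what agents know about each other's strategies. He left two directions open, among others: operators for group knowledge, and fragments of lower complexity.

Group knowledge of strategies raises a difficulty that individual knowledge does not. Common knowledge is a fixpoint, as are rationalizability and reachability by improving deviations. These fixpoints range over *sets of strategies*. A strategy with perfect recall is already a labelling of an infinite tree, so a set of strategies is a third-order object, and the usual reduction to Rabin's theorem does not apply. The iteration may also fail to converge after $\omega$ steps.

In this paper we determine when such fixpoints can be model checked. The logic $\mu$ESL$[\mathcal A]$ is a $\mu$-calculus whose atoms are LTL goals. Each of its modalities holds fixed the strategies of a coalition from the family $\mathcal A$. For finite models and deterministic strategies with perfect information and perfect recall, we prove the following.

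- On *rectangular* models, which include turn-based models and models with public actions, model checking is decidable iff $\mathcal A$ is *tree-like*. This means that $A\cap B$ and $A\cap C$ are comparable by inclusion for all $A,B,C\in\mathcal A$.
- On arbitrary models, it is decidable iff $\mathcal A$ is a chain.
- On rectangular models with pairwise disjoint coalitions, it is in 2EXPTIME, and thus no harder than LTL synthesis.

The last case covers any number of agents who each know their own strategy. It also covers arbitrary nesting of the two strategy quantifiers in two-agent games. To our knowledge, no elementary bound was known for that fragment even without fixpoints.

**Related Work.** Huang and van der Meyden [14] interpret distributed and common knowledge on a space of strategy profiles, and our modalities follow theirs. Their strategies depend only on the current state, so the space is finite. Nakanishi, Takata and Seki [19] study verification under common knowledge of rationality, with complexity results for positional strategies. Decidable epistemic extensions of SL with perfect recall appear in [4, 16], and [4] specifies who knows whose strategy. These logics allow imperfect information but have no fixpoints over strategies. Sierra Miranda and Studer [24] treat common knowledge of strategies in a different semantics and leave its model checking open; we do not address that semantics. The use of fixpoint logic on strategic forms comes from van Benthem [5], and Lipman [15] observed that common knowledge of rationality can require transfinite iteration.

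Model checking SL is non-elementary [18], already for Boolean goals [10]. The fixpoints of the alternating-time $\mu$-calculus [1] range over states only. Adding quantification over arbitrary sets of branches to monadic second-order logic (MSO) makes it undecidable [13, 23], and quantification over Borel sets is studied in [9]. Fixpoints over sets of traces occur in [8], in an undecidable logic that compares traces synchronously. Our proofs use Shelah's composition method [23] and Walukiewicz's treatment of pushdown games [26].

**Scheme of the paper.** Section 2 presents the models and Section 3 the logic. Section 4 proves the lower and upper bounds. Section 5 discusses their scope.

## 2 Epistemic Concurrent Game Models

We use the models of [3], assumed finite and given explicitly. Fix a finite set $Ag$ of agents.

**Definition 1 (ECGM).** In an *epistemic concurrent game model* $\mathcal P$, each agent has finitely many local states and actions, and a protocol that enables a nonempty set of actions at each local state. A global state is a tuple of local states. The model has an initial global state $s_0$, a transition function $\tau(s,\sigma)$ defined for the joint actions $\sigma$ enabled at $s$, and an interpretation of atomic propositions.

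Let $S$ be the set of states reachable from $s_0$. A *run* $\lambda$ is an infinite path starting at any state of $S$. For $G\subseteq Ag$, we write $s\sim_G s'$ if all agents in $G$ have the same local states in $s$ and $s'$. In particular, $\sim_{Ag}$ is equality.

**Definition 2 (Rectangular model).** An ECGM is *rectangular* if, for all $s,s'\in S$, the set $\{\sigma:\tau(s,\sigma)=s'\}$ is a cartesian product of sets of individual actions.

Turn-based models, in which at most one agent has a choice at each state, are rectangular. So are models with public actions, in which each state records the last joint action.

## 3 Epistemic Strategy Logic with Fixpoints

Fix a family $\mathcal A\subseteq 2^{Ag}$ of coalitions.

**Definition 3 ($\mu$ESL).** The formulas of $\mu$ESL$[\mathcal A]$ are
$$\phi::=\psi\mid\neg\phi\mid\phi\wedge\phi\mid K_G^A\phi\mid Z\mid\mu Z.\phi ,$$
where $\psi$ is an LTL formula, called a *goal*, $G\subseteq Ag$, $A\in\mathcal A$, and $Z$ occurs positively in the body of $\mu Z$. We write $\hat K$ and $\nu$ for the duals of $K$ and $\mu$.

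The formula $K_G^A\phi$ says that $\phi$ follows from the local states of $G$ and the strategies of $A$.

**Definition 4 (Strategy).** A *strategy* of agent $i$ maps each sequence in $S^+$ to an action of $i$ enabled at its last state. An *$A$-strategy* $\alpha$ consists of one strategy for each member of $A$. An *assignment* $\chi$ is an $Ag$-strategy.

Let $out(s,\chi)$ be the run that $\chi$ produces from $s$, and put
$$T(\alpha)=\{out(s,\chi): s\in S,\ \chi\supseteq\alpha\}.$$
By perfect recall, a run belongs to $T(\alpha)$ iff each of its steps is compatible with the actions that $\alpha$ prescribes.

**Lemma 1 (Mixing).** In a rectangular model, let $\lambda$ be a run and let $\alpha_1,\dots,\alpha_k$ be strategies of pairwise disjoint coalitions with $\lambda\in T(\alpha_l)$ for all $l$. Then some assignment extends them all and produces $\lambda$ from $\lambda(0)$.

*Proof.* The joint actions that produce a given step of $\lambda$ form a nonempty product. Each prescribed action lies in the corresponding factor. Let the remaining agents choose from their own factors. ∎

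**Definition 5 (Semantics).** Formulas denote sets of *worlds* $(s,\chi)$.

- $(s,\chi)\models\psi$ iff $out(s,\chi)$ satisfies $\psi$.
- $(s,\chi)\models K_G^A\phi$ iff $(s',\chi')\models\phi$ whenever $s'\sim_G s$ and $\chi'|_A=\chi|_A$.

Connectives and fixpoints have their usual meaning.

**Definition 6 (Model Checking Problem).** Given $\mathcal P$ and a formula $\phi$ without free fixpoint variables, decide whether $(s_0,\chi)\models\phi$ for some $\chi$.

The quantifier $\exists x_i$ of [3] is $\hat K_{Ag}^{Ag\setminus\{i\}}$, and its knowledge operator $K_i$ is $K_{\{i\}}^{Ag}$. An agent who knows only her own strategy is described by $K_{\{i\}}^{\{i\}}$. Among such agents, common knowledge of $\phi$ relative to an assumption $\theta$ [6] is
$$\nu Z.\bigwedge_i K_{\{i\}}^{\{i\}}\big(\theta\to(\phi\wedge Z)\big).$$

**Example.** Take two agents with goals $\psi_1,\psi_2$, and let $\mathcal A=\{\{1\},\{2\}\}$, so that both quantifiers are available. The formula $br_i=(\exists x_i\,\psi_i)\to\psi_i$ says that $i$ plays a best response. The point-rationalizable profiles [7] are defined by
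$$\nu Z.\ \exists x_2(br_1\wedge Z)\wedge\exists x_1(br_2\wedge Z).$$
The profiles from which improving deviations can reach a Nash equilibrium are defined by
$$\mu Z.\ (br_1\wedge br_2)\vee\bigvee_i\big(\neg\psi_i\wedge\exists x_i(\psi_i\wedge Z)\big).$$

Such fixpoints cannot in general be computed by unfolding. Suppose that agent 1 may stop the game at even times and agent 2 at odd times, and that each wins iff the other stops it. Consider
$$\nu Z.\ \exists x_2\big(\psi_1\wedge\exists x_1(\psi_2\wedge Z)\big).$$
Its $n$-th approximation holds iff agent 1 would not stop before time $2n$. Approximation $\omega$ holds iff she would never stop. Approximation $\omega+1$ is empty.

## 4 Model Checking $\mu$ESL

This section proves the following result.

**Theorem 2 (Classification).** Consider model checking $\mu$ESL$[\mathcal A]$ on finite ECGM.

1. On rectangular models it is decidable iff $\mathcal A$ is tree-like. The same holds on turn-based models.
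2. On arbitrary models it is decidable iff $\mathcal A$ is a chain under inclusion.
3. If the members of $\mathcal A$ are pairwise disjoint, it is in 2EXPTIME on rectangular models. It is then 2EXPTIME-complete, provided that $\mathcal A$ has a member other than $\emptyset$ and $Ag$.

For instance, $\{\{1\},\{1,2\},\{1,3\}\}$ is tree-like; it describes two followers who both know a leader's strategy. The family $\{\{1\},\{2\},\{1,2\}\}$ is not tree-like.

### 4.1 Lower Bound

Let $B,C\in\mathcal A$ be incomparable, with $i\in B\setminus C$ and $j\in C\setminus B$. In the models below, only $i$ and $j$ have choices. Hence $\exists x:=\hat K_{Ag}^C$ changes just the strategy of $i$, and $\exists y:=\hat K_{Ag}^B$ changes just that of $j$.

The *class* of $n\in\mathbb N$ is $n$ itself if $n<6$, and otherwise the member of $\{6,7,8,9\}$ congruent to $n$ modulo 4. For $x,y\in\mathbb N^4$, write $x\prec y$ if $x_k<y_k$ for $k=1,2$ and $x_k>y_k$ for $k=3,4$.

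We say that a model *compares vectors* if two conditions hold.

- Certain strategies, called *valid*, have codes. The codes of $i$ are exactly the vectors $x\in(2\mathbb N)^4$, and those of $j$ are exactly the vectors $y\in(2\mathbb N+1)^4$.
- At $s_0$, formulas express the validity of each agent's strategy, the classes of the coordinates of a valid strategy, and the relation $x\prec y$ between valid strategies.

**Lemma 3 (Counter Reduction).** Model checking is undecidable on every fixed model that compares vectors.

*Proof.* Let $E=\mathbb N^2\times(-\mathbb N)^2$. For $g\in\{1,3\}^2\times\{-1,-3\}^2$, let $gap_g$ say that both strategies are valid, that $x\prec y$, and that $y\equiv x+g\pmod 4$. For valid strategies it holds iff $y\in x+g+4E$.

Every $\delta\in\{-2,0,2\}^4$ is a difference $g-g'$ of two such vectors. Put
$$step_\delta(Z)=\forall y\,\big(gap_g\to\exists x\,(gap_{g'}\wedge Z)\big).$$

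Take a two-counter machine. Represent its counter values $n=(n_1,n_2)$ by
$$\hat n=(2n_1+4,\ 2n_2+4,\ 2n_1+4,\ 2n_2+4),$$
and let $\delta_k$ be the change in $\hat n$ caused by incrementing $n_k$. Each instruction $\ell$ gives one equation:

- for "halt", $Z_\ell=\top$;
- for "increment $n_k$ and go to $\ell'$", $Z_\ell=step_{\delta_k}(Z_{\ell'})$;
- for "if $n_k=0$ go to $\ell'$, else decrement and go to $\ell''$",
$$Z_\ell=(x_{k+2}=4\wedge Z_{\ell'})\vee\big(x_k\ge6\wedge step_{-\delta_k}(Z_{\ell''})\big).$$

The least solution is expressible by nested least fixpoints.

If the machine halts from $(\ell,n)$, then $Z_\ell$ holds whenever $i$ has code $\hat n$. This follows by induction on the computation, since every $y\in\hat n+g+4E$ can be answered by the code $\hat n+\delta$.

Conversely, suppose that $Z_\ell$ holds and $i$ has a code $x\in\hat n-E$. We show by induction on the stages of the fixpoint that the machine halts from $(\ell,n)$. The tests are sound: $x_{k+2}=4$ forces $n_k=0$, and $x_k\ge6$ forces $n_k>0$. For $step_\delta$, choose $y=x+g$, which is a code because $x_3,x_4\ge4$. The witness for $\exists x$ then has a code in $x+\delta-4E\subseteq\hat n+\delta-E$, so the induction hypothesis applies.

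Thus the machine halts from $(\ell_0,(0,0))$ iff some assignment satisfies $Z_{\ell_0}$ and gives $i$ a valid strategy with code $(4,4,4,4)$. Halting is undecidable [17]. ∎

Both models below contain a *clock* $t_0\to t_1\to\dots\to t_9\to t_6$, whose state is the class of the elapsed time. Every state is named by a proposition.

**Lemma 4.** If $\mathcal A$ is not tree-like, some turn-based model compares vectors.

*Proof.* We can choose $B,C,i,j$ so that some $A\in\mathcal A$ contains both $i$ and $j$. Precede the clock by states $s_0=r_1\to r_2\to r_3\to r_4\to t_0$. At $t_a$, one agent either advances the clock or stops in a sink $e_a$. This agent is $i$ if $a$ is even and $j$ if $a$ is odd. The local states of $i$ and $j$ identify the global state, except that $i$ does not distinguish $r_1,\dots,r_4$.

Let $x_k$ be the first clock time at which $i$ would stop along the sink-free history starting at $r_k$. Define $y_k$ likewise for $j$. A strategy is valid if its four times are finite. Histories with different first states are distinct, so all required codes occur.

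Put $@_k\psi=\hat K_{\{i\}}^A(r_k\wedge\psi)$. For even $a$, the formula $\exists y\,@_kFe_a$ says that $x_k$ is finite and has class $a$. The case of $y_k$ is symmetric. These formulas also express validity. Finally, $x_k<y_k$ iff $@_kFe_a$ holds for some even $a$. ∎

**Lemma 5.** If $\mathcal A$ is not a chain, some model compares vectors.

*Proof.* The model starts at $t_0$. At clock states, $i$ and $j$ simultaneously choose either a *datum* in $\{0,1\}^4$ or one of the actions $wait$, $halt$, $zero_k$, $one_k$. The clock advances in exactly two cases.

- Agents $i$ and $j$ play data $u$ and $v$, with $u_k\ge v_k$ for $k=1,2$ and $u_k\le v_k$ for $k=3,4$.
- One agent plays a datum $u$. The other plays $wait$, or $zero_k$ with $u_k=0$, or $one_k$ with $u_k=1$.

Every other joint action leads to a sink that records this joint action and the clock state. Let $end(P)$ be the goal of reaching a sink whose record satisfies $P$.

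There is a single sink-free history of each length, so a strategy amounts to a sequence of actions. It is valid if it consists of data and, for each $k$, its $k$-th bits form a word $0^n1^\omega$, with $n$ even for $i$ and odd for $j$. The four numbers $n$ are its code. For valid strategies, $x\prec y$ iff no sink is reached.

We give the remaining formulas for $i$; those for $j$ are symmetric. Agent $i$ plays only data iff
$$\neg\exists y\;end(i\text{ does not play a datum}),$$
as one sees by letting $j$ wait forever. Assume that this holds. Then bit $k$ has a 1 followed later by a 0 iff
$$\exists y\,\big(end(i\text{'s bit }k\text{ is }0\text{ and }j\text{ plays }halt)\wedge\exists x\;end(j\text{ plays }one_k)\big).$$
Indeed, $halt$ ends every play, so the second conjunct places $one_k$ before it. The actual play survived that action, so the bit was then 1. Conversely, $j$ can wait at all times except the two in question, and the all-zero strategy witnesses the second conjunct.

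Next, $j$ always plays $zero_k$ iff $\neg\exists x\;end(j\text{ does not play }zero_k)$. To expose a first deviation, $i$ plays zeros until it occurs and then halts. Hence the first 1 in bit $k$ of $i$ exists and has class $a$ iff
$$\exists y\,\big(j\text{ always plays }zero_k\wedge end(\text{the clock is at }t_a)\big).$$
Validity is a Boolean combination of these formulas. ∎

**Theorem 6 (Hardness).** The undecidability and hardness claims of Theorem 2 hold. Undecidability holds on a fixed model.

*Proof.* Undecidability follows from Lemmas 3–5. For hardness, let $\emptyset\ne A\ne Ag$. In a turn-based game between a member and a non-member of $A$, some assignment satisfies $K_{Ag}^A\psi$ iff the member can enforce $\psi$. This problem is 2EXPTIME-hard [22, 1]. ∎

With $A=Ag$, $B=Ag\setminus\{j\}$ and $C=Ag\setminus\{i\}$, Lemma 4 uses only operators of [3]. So adding least fixpoints to the original ESL gives an undecidable logic, already for two agents.

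### 4.2 Upper Bound

**Fixpoints over branches.** We use MSO on the full tree $S^*$, with set variables only. Its atoms are $X\subseteq Y$ and, for $s\in S$, "some $v\in X$ has $vs\in Y$". A branch $\lambda\in S^\omega$ is identified with its set of prefixes.

We also allow *branch predicates* $L$, which denote arbitrary subsets of $S^\omega$ and cannot be quantified. The atom $L(X)$ says that $X$ is a branch belonging to $L$.

For a node $v=us$, the *piece* $P_v$ consists of $u$ and the subtrees rooted at the siblings of $v$. The pieces of the nonempty prefixes of a branch partition the tree. An interpretation of the variables and predicates induces an *interpreted piece*: sets are restricted to $P_v$, and predicates are restricted to the branches that pass through $u$ but not through $v$.

**Lemma 7 (Composition).** From a formula $\theta$ one can compute a finite alphabet $\Sigma$ and a Büchi automaton $\mathcal B_b$ over $\Sigma$ for each set $b$ of its predicates, with the following property. There is a map $\kappa$ from interpreted pieces to $\Sigma$ such that, for every interpretation and every branch $\lambda$, the formula $\theta$ holds iff $\mathcal B_b$ accepts the sequence of $\kappa$-values along $\lambda$. Here $b$ is the set of predicates that contain $\lambda$.

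*Proof.* We use induction on $\theta$. The map $\kappa$ need not be computable.

Inclusion is checked piece by piece. An edge lies either inside a piece or between the roots of consecutive pieces. The atom $L(X)$ holds in two cases:

- $X$ meets every piece exactly in its root, and $L\in b$;
- $X$ does so for finitely many initial pieces, then follows a branch of $L$ inside the next piece, and misses all later pieces.

So each atom is an $\omega$-regular condition on finitely many properties of pieces.

Connectives are handled by products and complementation. For $\exists X\theta$, label a piece with the set of $\kappa$-values obtainable by interpreting $X$ in it. The new automaton guesses one member of each label. This is correct because $X$ can be chosen independently in different pieces. ∎

**Theorem 8 (Branch Fixpoints).** Let $\theta(\lambda,\bar X;\bar L,L)$ be a formula such that $\Theta:L\mapsto\{\lambda:\theta\}$ is monotone for all values of $\bar X$ and $\bar L$. One can compute formulas with parameters $\bar X,\bar L$, and no other predicates, that define the least and greatest fixpoints of $\Theta$.

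*Proof.* Fix the parameters, and let $L^*$ be the least fixpoint. Then
$$\lambda\in L^*\iff\lambda\in\Theta(L^*\setminus\{\lambda\}).$$
The implication from right to left follows from monotonicity. If the other implication failed, $L^*\setminus\{\lambda\}$ would be a smaller pre-fixpoint.

Evaluate the right-hand side by Lemma 7, decomposing along $\lambda$ itself. For a prefix $v$ of $\lambda$, the interpreted piece $P_v$ depends only on $v$. This is because $\lambda$ meets the piece exactly in its root, and removing $\lambda$ from $L^*$ does not affect the piece. Hence a single labelling $\bar N$ of the nodes by $\Sigma$ supplies the $\kappa$-values for all branches.

For an arbitrary labelling $\bar N$, let $D_{\bar N}$ be the set of branches $\lambda$ whose labels are accepted by $\mathcal B_b$, where $b$ consists of the predicates in $\bar L$ that contain $\lambda$. This set is defined by a computable formula that does not mention $L$. We have just shown that $L^*=D_{\bar N}$ for some $\bar N$. Since every pre-fixpoint contains $L^*$,
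$$\lambda\in L^*\iff\forall\bar N\,\big(\Theta(D_{\bar N})\subseteq D_{\bar N}\to\lambda\in D_{\bar N}\big).$$
This is the required formula. Greatest fixpoints follow by complementation. ∎

By Bekić's principle [2], the theorem extends to finite tuples of predicates. It extends to nested fixpoints by eliminating the innermost one first.

**Equation systems.** A *system* on a set $V$ of variables assigns to each $v\in V$ a monotone, possibly infinitary, Boolean function $f_v$ of the *references* $(u,p)\in V\times\{0,\dots,d\}$. The number $p$ is a priority, and an omitted priority is 0. The *solution* is
$$\eta_dZ_d\cdots\eta_0Z_0.\ \{v: f_v\text{ is true when each }(u,p)\text{ is read as }u\in Z_p\},$$
where $\eta_p$ is $\nu$ for even $p$ and $\mu$ for odd $p$.

We use the standard description of the solution as a winning region [12, 2]. At $v$, Eve picks a set of references that makes $f_v$ true. Adam picks a member $(u,p)$, priority $p$ is emitted, and play continues at $u$. A player who cannot move loses. Eve wins an infinite play iff the greatest priority emitted infinitely often is even. Each player has a positional strategy that wins on that player's whole winning region.

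The *dual* of an equation is obtained by exchanging conjunctions and disjunctions.

The next construction removes variables by summarising excursions, in the manner of [26]. Let $V=U\sqcup H$, and let $\bar Z=(Z_0,\dots,Z_d)$ be subsets of $U$. The system $H[\bar Z]$ has variables $(h,r)\in H\times\{0,\dots,d\}$, where $r$ records the greatest priority seen so far. The equation of $(h,r)$ is $f_h$, with each $(v,p)$ replaced by

- the reference $((v,\max(r,p)),p)$, if $v\in H$;
- the truth value of $v\in Z_{\max(r,p)}$, if $v\in U$.

*Eliminating $H$* produces a system on $U$. Its equation for $u$, as a function of $\bar Z$, is $f_u$ with the following readings. For $v\in U$, the reference $(v,p)$ means $v\in Z_p$. For $v\in H$, it means that $(v,p)$ is in the solution of $H[\bar Z]$.

**Lemma 9 (Elimination).** Eliminating $H$ preserves the solution on $U$. If this solution is $W$, then $h\in H$ is in the original solution iff $(h,0)$ is in the solution of $H[W,\dots,W]$.

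*Proof.* The new equation for $u$ is true at $\bar Z$ iff Eve can ensure one of two outcomes from $u$ in the original game. Either the play never returns to $U$ and she wins it, or it first returns at some $v\in Z_p$, where $p$ is the greatest priority emitted on the way.

If she wins the new game, she wins the original one by concatenating such strategies. If she wins the original game, she wins the new one by offering the pairs $(v,p)$ that her strategy allows for the next return. In both directions, replacing each finite excursion by its greatest priority preserves the parity condition. The last claim holds because a finite prefix does not affect the winner. ∎

In particular, we may *name* subexpressions, that is, replace them by references of priority 0 to new variables with those subexpressions as equations. This preserves the solution, provided that there is no infinite chain of references among the new variables.

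A system is *definable of height $n$* if it has the following form.

- Its variables are triples $(q,\lambda,\bar\alpha)$. Here $q$ ranges over a finite set, $\lambda$ is a branch, and the *context* $\bar\alpha$ is a list of at most $n$ tuples of sets of nodes, of fixed arity.
- For each $q$ and each context length, the equation is an MSO formula in $\lambda,\bar\alpha$, possibly with set and predicate parameters. References occur in it as positive atoms.
- The context of each reference is either a prefix of $\bar\alpha$, or $\bar\alpha$ extended by one tuple.

**Lemma 10.** The solution of a definable system is effectively MSO-definable from its parameters.

*Proof.* We use induction on the height. Height 0 is Theorem 8.

Otherwise, let $H$ consist of the variables with nonempty context. Then $\bar Z$ is a finite tuple of branch predicates. The system $H[\bar Z]$ splits into independent systems, one for each first entry $\alpha_1$ of the context. They are uniformly definable of height $n-1$, with additional parameters $\alpha_1$ and $\bar Z$. By induction, their solutions are definable.

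Eliminating $H$ therefore leaves a definable monotone operator on tuples of branch predicates. Theorem 8 defines its solution $W$. By Lemma 9, substituting $W$ for every $Z_p$ defines the solution on $H$. ∎

**The system of a formula.** Put $\phi$ in positive normal form, and let $M$ be its set of modal subformulas. For $m\in M$, let $A(m)$ and $G(m)$ be the indices of its outer modality. Let $val(\lambda)$ be the set of goals of $\phi$ that hold on $\lambda$.

The usual evaluation game of the $\mu$-calculus is a system on pairs of a subformula and a world, with $d=O(|\phi|)$. Eliminate the non-modal pairs. They form a separate finite system at each world, and this system depends only on the value of $val$ there.

Thus the body of $m$ becomes a monotone Boolean function $f_{m,val(\lambda)}$ of $M\times\{0,\dots,d\}$. The same holds for $\phi$ itself. These functions can be tabulated in exponential time.

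The equation for $m$ at $(s,\chi)$ depends only on $s$ and $\alpha=\chi|_{A(m)}$. We merge these identical variables into one, written $\langle m,s,\alpha\rangle$. For $\Gamma\subseteq M\times\{0,\dots,d\}$ and a $B$-strategy $\beta$, put
$$\Gamma_B(s,\beta)=\bigwedge\{(\langle m',s,\beta\rangle,p):(m',p)\in\Gamma,\ A(m')=B\}.$$
If $m$ begins with $\hat K$, its equation is
$$\langle m,s,\alpha\rangle=\bigvee_{\substack{\lambda\in T(\alpha)\\ \lambda(0)\sim_{G(m)}s}}\ \ \bigvee_{\Gamma\models f_{m,val(\lambda)}}\ \Big[\bigvee_{\substack{\chi\supseteq\alpha\\ out(\lambda(0),\chi)=\lambda}}\ \bigwedge_{B\in\mathcal A}\Gamma_B(\lambda(0),\chi|_B)\Big].\tag{1}$$
If $m$ begins with $K$, its equation is the dual of one of this form. Whenever we name a subexpression below, we also name its dual.

**Theorem 11 (Decidability).** Suppose that $\mathcal A$ is a chain, or that $\mathcal A$ is tree-like and $\mathcal P$ is rectangular. Then $\{\chi:(s_0,\chi)\models\phi\}$ is effectively MSO-definable. Its emptiness is decidable, and if it is nonempty, it contains an assignment of finite-memory strategies.

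*Proof.* Add $\emptyset$ to $\mathcal A$ and close the family under nonempty finite intersections. It remains tree-like, because each $A\cap B\cap C$ equals $A\cap B$ or $A\cap C$. The members contained in any given member form a chain. So $\mathcal A$ is a tree with root $\emptyset$, and we write $B^-$ for the parent of $B$.

The sets $B\setminus B^-$ are pairwise disjoint. Indeed, if an agent lies in both $B\setminus B^-$ and $C\setminus C^-$, then $B\cap C$ is a proper subset of neither $B$ nor $C$.

For a $B^-$-strategy $\alpha$, and with $\beta$ ranging over $B$-strategies, name
$$\langle\Gamma,B,\lambda,\alpha\rangle=\bigvee_{\beta\supseteq\alpha,\ \lambda\in T(\beta)}\Big(\Gamma_B(\lambda(0),\beta)\wedge\bigwedge_{C^-=B}\langle\Gamma,C,\lambda,\beta\rangle\Big).$$
With $A=A(m)$, the bracket in (1) is equivalent to
$$\bigwedge_{B\subseteq A}\Gamma_B(\lambda(0),\alpha|_B)\ \wedge\bigwedge_{C\not\subseteq A,\ C^-\subseteq A}\langle\Gamma,C,\lambda,\alpha|_{C^-}\rangle .$$
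For one direction, restrict $\chi$ to each coalition. For the other, the witnesses choose each agent's strategy at most once, and always consistently with $\lambda$. In a rectangular model, Lemma 1 extends them to a suitable $\chi$. For a chain, the largest of the strategies involved contains all the others, and it extends to a suitable $\chi$ by the definition of $T$.

Encode strategies by sets of nodes, and list a $B$-strategy along the path from $\emptyset$ to $B$. Give the variables $\langle m,s,\alpha\rangle$ a dummy branch. Both $val(\lambda)$ and the condition $\lambda\in T(\alpha)$ are MSO-definable. Every reference either takes a prefix of the context or extends it by one entry.

So the system is definable, and Lemma 10 defines its solution, and hence the denotation of $\phi$. Finally, MSO on $S^*$ is decidable, and every satisfiable formula has a regular witness [21]. ∎

Theorem 8 also applies directly to rationalizability with any number of agents. Given LTL goals, the *point-rationalizable* strategies form the greatest tuple $(R_i)$ such that each member of $R_i$ is a best response at $s_0$ to some member of $\prod_{j\ne i}R_j$.

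**Corollary 12.** On rectangular models, the sets $R_i$ are effectively MSO-definable. So it is decidable whether all point-rationalizable profiles satisfy a given LTL specification.

*Proof.* Let $f(\bar R)_i$ be the set of runs $out(s_0,\chi)$ such that $i$ plays a best response in $\chi$ and $\chi(j)\in R_j$ for all $j\ne i$. Let $h(\bar L)_i$ be the set of $i$-strategies $\alpha$ such that $T(\alpha)$ meets $L_i$.

Whether $i$ plays a best response depends only on the outcome and on the other agents' strategies. By Lemma 1, $h\circ f$ is therefore the best-response operator. Its greatest fixpoint is the image under $h$ of the greatest fixpoint of $f\circ h$. The latter is definable by Theorem 8. ∎

### 4.3 Upper Bound for Disjoint Coalitions

Theorem 11 gives no elementary bound. For disjoint coalitions we instead replace strategies by runs, and then runs by finite paths. What remains is a pushdown game.

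**Theorem 13 (Complexity).** If the members of $\mathcal A$ are pairwise disjoint, model checking $\mu$ESL$[\mathcal A]$ on rectangular models is in 2EXPTIME.

*Proof.* Call a quantity *small* if it is at most exponential in a polynomial of the input size, and *large* if it is at most doubly exponential.

Add $\emptyset$ to $\mathcal A$, and replace $\phi$ by $m_0=\hat K_{Ag}^\emptyset\phi$. Add a variable $z=\langle m_0,s_0,\emptyset\rangle$, which is never eliminated. We must decide whether $z$ is in the solution.

With $\beta$ ranging over $B$-strategies, name the *run variables*
$$\langle\Gamma,B,\lambda\rangle=\bigvee_{\beta:\ \lambda\in T(\beta)}\Gamma_B(\lambda(0),\beta),$$
together with their duals. By Lemma 1, the bracket in (1) becomes
$$\Gamma_{A(m)}(\lambda(0),\alpha)\wedge\bigwedge_{B\ne A(m)}\langle\Gamma,B,\lambda\rangle .$$

A *test* is a condition on a run $\lambda$ that is a Boolean function of $\lambda(0)$, of $val(\lambda)$, and of references to run variables at the same $\lambda$. It must be monotone in those references. Once the references have truth values, a test denotes a set of runs.

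*Step 1: eliminating strategies.* Eliminate all variables $\langle m,s,\alpha\rangle$. The system $H[\bar Z]$ splits into one part for each coalition $B$ and each $B$-strategy $\alpha$. A part has polynomially many variables $h=(m,s,r)$.

Group the terms of each equation by the set $\Delta$ of references to this part that they use. For suitable tests $\Lambda_{h,\Delta}$, every equation then has one of the forms
$$\bigvee_\Delta\Big(\bigwedge\Delta\ \wedge\ T(\alpha)\cap\Lambda_{h,\Delta}\ne\emptyset\Big),\qquad\bigwedge_\Delta\Big(\bigvee\Delta\ \vee\ T(\alpha)\subseteq\Lambda_{h,\Delta}\Big).$$

A *certificate* $c$ for $B$ has a set of such variables as its domain. It assigns to each $h$ in the domain a set $c(h)$ of references into the domain, so that the greatest priority on every cycle is even. The number of certificates is small.

Let $I_c$ be the set of variables of the first form in the domain. Define the tests
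$$\Lambda_h^c=\bigcup_{\Delta\subseteq c(h)}\Lambda_{h,\Delta}\quad(h\in I_c),\qquad\Lambda^c=\bigcap_{h\in\operatorname{dom}(c)\setminus I_c}\ \bigcap_{\Delta\cap c(h)=\emptyset}\Lambda_{h,\Delta}.$$
The sets $c(h)$ are all legal moves for Eve iff $T(\alpha)$ is contained in $\Lambda^c$ and meets every $\Lambda^c_h$. By positional determinacy, a set of variables lies in the solution of the part iff it lies in the domain of a certificate with this property.

The new equation of $\langle\Gamma,B,\lambda\rangle$ is therefore a disjunction of conditions
$$\exists\alpha:\quad\lambda\in T(\alpha)\subseteq\Lambda^c\ \text{ and }\ T(\alpha)\text{ meets }\Lambda^c_h\text{ for all }h\in I_c.\tag{2}$$
It ranges over the certificates for $B$ whose domain contains $(m',\lambda(0),p)$ for all $(m',p)\in\Gamma$ with $A(m')=B$. Note that each $I_c$ has polynomial size.

For dual run variables, the same argument with Adam's positional strategies gives the duals of such equations; his certificates have odd cycles. Every construction below is also carried out dually, with the players exchanged.

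*Step 2: eliminating runs.* For a finite path $v$, let $T_v(\alpha)$ be the set of runs that extend $v$ and follow $\alpha$ from then on. For the empty path, $T_\varepsilon(\alpha)=T(\alpha)$. For $J\subseteq I_c$, name the *subtree variable*
$$\langle c,J,v\rangle:\qquad\exists\alpha:\ T_v(\alpha)\subseteq\Lambda^c\ \text{ and }\ T_v(\alpha)\text{ meets }\Lambda^c_h\text{ for all }h\in J.$$
The equation of $z$ is now a disjunction of variables $\langle c,I_c,\varepsilon\rangle$.

An *option* at $v$ is the set of one-step extensions of $v$ that are compatible with some fixed enabled action of the coalition of $c$. The only option at $\varepsilon$ is $S$. Let $side(c,J,\lambda)$ say that one can choose

- at each prefix of $\lambda$, an option containing the next prefix, and
- for every other member $u$ of these options, a set $J_u$ for which $\langle c,J_u,u\rangle$ is true,

in such a way that the sets $J_u$ cover $J$.

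If $\lambda\in T(\alpha)$, then $T(\alpha)$ consists of $\lambda$ and the sets $T_u(\alpha)$ that branch off it. By perfect recall, $\alpha$ can be chosen independently in these subtrees. Hence (2) is equivalent to
$$\lambda\in\Lambda^c\ \wedge\bigvee_{J\subseteq I_c}\Big(side(c,J,\lambda)\wedge\bigwedge_{h\in I_c\setminus J}\lambda\in\Lambda^c_h\Big).$$

Make this replacement and eliminate the run variables. They form a separate system for each $\lambda$, with a small number of variables. That system depends only on $\lambda(0)$, on $val(\lambda)$, and on the bits $side_r(c,J,\lambda)$ and their duals. Here $side_r$ is $side$ with all its references at priority $r$.

So every test becomes a Boolean function of $\lambda(0)$, $val(\lambda)$ and a small number of bits, and it is monotone in the bits. Its table can be computed in large time, by solving one finite parity game for each input.

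The bits can be read off finite prefixes. Name *flags* by setting $\langle r,c,J,\varepsilon\rangle$ true iff $J=\emptyset$, and
$$\langle r,c,J,vs\rangle=\bigvee\Big(\langle r,c,J_0,v\rangle\wedge\bigwedge_{u\in O\setminus\{vs\}}(\langle c,J_u,u\rangle,r)\Big).$$
The disjunction ranges over the options $O\ni vs$ at $v$ and the subsets of $I_c$ with $J\subseteq J_0\cup\bigcup_uJ_u$.

Suppose that some step of $\lambda$ admits no choice of $O$ and of sets $J_u$ with true references. Then $side_r$ is false, and so are all later flags. Otherwise, a flag that becomes true stays true along $\lambda$, and $side_r$ holds iff this happens, because $J$ is finite. In both cases, $side_r(c,J,\lambda)$ is the eventual value of its flag along $\lambda$.

*Step 3: a game for subtree variables.* We replace the equation of $\langle c,J,v\rangle$ by the condition that Eve wins the following game, which starts at $(v,J)$. A round at $(u,J')$ has two parts.

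1. Eve announces a set $b$ of flag names, where a name is a flag or dual flag without its path. Adam may challenge one of them. The game then exits to that flag at $u$, and Eve wins iff the flag is true.
2. Otherwise, Eve picks an option at $u$ and partitions $J'$ among its members. Adam picks a member, and play continues there with its share of $J'$.

An infinite play produces a run $\lambda$ and an eventual set $J_\infty$. Eve wins it iff her announcements are eventually equal to some $b$, and $\lambda$ passes the tests $\Lambda^c$ and $\Lambda^c_h$ for $h\in J_\infty$ when exactly the bits in $b$ are taken as true.

We check that this agrees with the old equation when the flags have their defined values. Given a strategy $\alpha$ and a witness run for each $h\in J$, Eve follows $\alpha$, sends each $h$ along its witness, and announces the true flags. This strategy wins.

Conversely, a winning strategy of Eve announces only true flags. Its choices of options define a strategy $\alpha$, since an unchallenged history is determined by the path reached. By monotonicity, $T_v(\alpha)\subseteq\Lambda^c$. When Adam follows $h$ forever, the resulting run lies in $\Lambda_h^c$.

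We now turn the winning condition into a parity condition. There is a Büchi automaton $\mathcal N$ of small size that has, for each possible pair $(\lambda(0),val(\lambda))$, initial states accepting exactly the runs with that pair [25]. From any set of states, it can be determinised into a parity automaton with a large number of states and a small number of priorities [20].

Store with each path $u$ the reachability relation of $\mathcal N$ on $u$. The current $c,b,J'$ determine which pairs are acceptable. At the start, and whenever $(b,J')$ changes, start the deterministic automaton from the states that $\mathcal N$ reaches on $u$ from the initial states of the acceptable pairs. At each such restart, emit an odd priority above all those of the automaton. Since $J'$ changes only finitely often, this expresses the winning condition.

*Step 4: the pushdown game.* Join these games with the equations of the flags and of $z$. Raise the priorities of all references by an even constant that exceeds the priorities used in Step 3. By Lemma 9, Eve wins the resulting parity game from $z$ iff $z$ is in the solution.

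This is a pushdown game whose stack holds the current path. A move that keeps or extends the path pushes a symbol with all the local data: the last state, the relation of $\mathcal N$, the current choices, and the state of the deterministic automaton. The symbol is marked if the path was extended.

Only flags shorten the path. A flag at $vs$ pops through the topmost mark, carries its name and $s$ in the control state, and resolves its equation at $v$. All other control states record only an owner and a priority. So the numbers of control states and priorities are small, and the stack alphabet is large.

A pushdown parity game with $q$ control states, $k$ stack symbols and $e$ priorities reduces to a finite parity game of size $N=k^{O(1)}2^{O(qe)}$ with $O(e)$ priorities [26]. That game can be solved in time $N^{O(e)}$, which here is large. ∎

Theorems 6, 11 and 13 together prove Theorem 2.

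## 5 Conclusions

We have classified the families of coalitions for which fixpoints over perfect-recall strategy profiles can be model checked, both on rectangular and on arbitrary finite models. On rectangular models, agents who know only their own strategies can be analysed with common knowledge and arbitrary fixpoints at the cost of LTL synthesis. Undecidability arises when two strategies can each be retained while the other changes, and can also be compared. The comparison may come from a modality that retains both, or from simultaneous actions that the states do not record.

Our results concern knowledge held before play begins, since modalities do not occur inside goals. Knowledge acquired during play, imperfect-information strategies and randomised strategies are not covered. The lower bounds use both $K$ and $\hat K$ under a least fixpoint, and we have not determined the boundary when relativised common knowledge is the only fixpoint. The exact complexity for tree-like families with overlapping coalitions also remains open.
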